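# The Sharp Threshold of Composite PCA over All Paired Unfoldings of a Covariance Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance tensor of order-$K$ data in a CP factor model has $2^{K-1}$ square unfoldings with the same expectation. The composite PCA of Han and Zhang uses one of them. We ask how weak a signal can be found when PCA is preceded by an arbitrary finite composition of matrix polynomials and changes among these unfoldings. For $n$ observations with $d=O(n)$ entries each, unit noise variance and spike strength $\lambda$, the threshold is exactly
$$\lambda\sqrt{n/d}=1-\sqrt{1-2^{1-K}},$$
in place of the value 1 for ordinary PCA. The required sample size is therefore divided by $6+4\sqrt2\approx11.7$ for matrix data and by about $55.7$ for order-3 data. Above the threshold, an explicit iteration leads to consistent estimates of any fixed number of non-orthogonal components, without eigengaps or small coherence, at the cost of forming the covariance tensor. At and below the threshold, we prove that no composition separates a single spike from the bulk of the spectrum. At relative distance $\epsilon$ above it, the necessary and sufficient number of nested changes of unfolding is of order $\epsilon^{-1/2}$.

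## 1 Introduction

Principal components of images, panels and other array-valued observations are often modelled as tensor products, with one vector for each mode. Han and Zhang (2023) studied the factor model
$$\mathcal X_i=\sum_{j=1}^r\lambda_j^{1/2}f_{ij}\,a_{j1}\otimes\cdots\otimes a_{jK}+\mathcal E_i,\qquad 1\le i\le n. \tag{1}$$
The basis vectors $a_{jk}\in\mathbb R^{d_k}$ have unit length and need not be orthogonal. The factors $f_{ij}$ and the entries of $\mathcal E_i$ are independent $N(0,1)$ variables, so we take the noise level as known. Write $d=\prod_kd_k$ and $a_j=\mathrm{vec}(\otimes_ka_{jk})$.

Their composite PCA (CPCA) starts from the covariance tensor $T=n^{-1}\sum_i\mathcal X_i\otimes\mathcal X_i$. It unfolds $T$ into the $d\times d$ sample covariance matrix, computes the leading eigenvectors, and refolds them to estimate the $a_{jk}$. The first step is subject to the phase transition of ordinary PCA: for $r=1$, the leading eigenvector is asymptotically orthogonal to $a_1$ when $\lambda_1\sqrt{n/d}<1$.

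The modes of $T$ come in $K$ pairs. Exchanging the two members of a pair leaves $\mathbb ET$ unchanged but rearranges the noise. Up to transposition, this gives $2^{K-1}$ unfoldings with the same expectation, which we call *paired unfoldings*. One can apply a polynomial in one of them, refold the result, pass to another, and continue. We determine how much this freedom is worth.

### 1.1 Our contributions

Put
$$M=2^{K-1},\qquad c=1-\sqrt{1-1/M}. \tag{2}$$
We prove that $c$ is the exact threshold for $\lambda\sqrt{n/d}$ in this class of methods.

Above $c$, an iteration made of matrix products and permutations of entries moves the signal out of the bulk of the spectrum (Theorem 1). This needs no condition on the angles between the components. If the basis matrices have singular values bounded away from zero, all basis vectors are then estimated consistently (Theorem 2).

At and below $c$, no member of the class separates a single spike from the bulk (Theorem 3). The same theorem shows that our number of iterations is optimal up to a constant factor.

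The saving in sample size over PCA is $c^{-2}=(M+\sqrt{M(M-1)})^2$, which is about $11.7$, $55.7$ and $239.7$ for $K=2,3,4$. It arises as the exponential growth rate of the family of contraction patterns that the class can produce.

### 1.2 Related work

The phase transition of PCA is due to Baik, Ben Arous and Péché (2005) and Paul (2007). Montanari and Richard (2014) introduced recursive unfolding for spiked tensors. Ben Arous, Huang and Huang (2023) and Feldman and Donoho (2023) found the sharp thresholds of unfolding and partial tracing. In our normalization these thresholds all equal 1.

Smaller constants are known to be attainable with more computation. For symmetric rank-one tensors, Li (2025) and Kothari and Xu (2025) reach every positive constant in polynomial time, with an exponent that grows as the constant decreases. Li counts hypergraphs, while Kothari and Xu use the Kikuchi matrices of Wein, El Alaoui and Moore (2019). Bandeira et al. (2024) obtained sharp thresholds at low levels of that hierarchy, and Bandeira et al. (2026) studied its limiting spectra. We keep the cost at that of forming $T$. The aim resembles that of Deshpande and Montanari (2015), who improved the spectral threshold for planted clique by an exact constant in nearly linear time.

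Several of our tools come from earlier work. Aubrun (2012) and Mingo and Popa (2019) established semicircular limits and asymptotic freeness for partial transposes of Wishart matrices. Statistics indexed by tensor networks appear in Moitra and Wein (2019), Ouerfelli, Tamaazousti and Rivasseau (2022), and Kunisky, Moore and Wein (2024). Our counting recursion is a signed version of the one for separable multidimensional permutations (Asinowski and Mansour, 2010). Summing diagrams channel by channel is the idea behind the parquet equations of many-body physics (De Dominicis and Martin, 1964).

### 1.3 Notation and tensor preliminaries

The spectral and Frobenius norms are $\|\cdot\|_{\rm S}$ and $\|\cdot\|_{\rm F}$. For $u\in\mathbb R^d$, $\mathrm{mat}_k(u)$ is its mode-$k$ folding into a $d_k\times(d/d_k)$ matrix. We write $A_k=(a_{1k},\dots,a_{rk})$. A *product vector* has the form $\mathrm{vec}(z_1\otimes\cdots\otimes z_K)$.

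Throughout, $K\ge2$ and $r$ are fixed, and
$$\min_kd_k\to\infty,\qquad d/n\to\gamma\in[0,\infty),\qquad \lambda_j\sqrt{n/d}\to\theta_j\in(0,\infty). \tag{3}$$
No relation among the $d_k$ is required. Set
$$W=\sqrt{n/d}\,\Big(n^{-1}\sum_i\mathrm{vec}(\mathcal X_i)\mathrm{vec}(\mathcal X_i)^\top-I\Big),\qquad \Theta=\sum_j\theta_ja_ja_j^\top .$$

For $S\subseteq[K-1]$, the partial transpose $\Gamma_S$ exchanges the row and column indices of a $d\times d$ matrix in the modes belonging to $S$. The $M$ matrices $\Gamma_SW$ are the centred and scaled paired unfoldings of $T$. The map $\Gamma_S$ preserves symmetry, and every product vector $z$ satisfies
$$\Gamma_S(zz^\top)=zz^\top,\qquad z^\top(\Gamma_SY)z=z^\top Yz. \tag{4}$$

## 2 Estimation procedures

### 2.1 Composite polynomials

A *composite polynomial* is a fixed expression built from $I$ and $W$ by finitely many real linear combinations, matrix products and maps $\Gamma_S$. Its *depth* is the largest number of nested maps $\Gamma_S$. Since $W$ is symmetric, the transpose of a composite polynomial is another one of the same depth.

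The following picture motivates our algorithm. Suppose a matrix $J$ has a spike $m\,aa^\top$ and a bulk of variance $s$. A suitably corrected $l$-th power of $J$ has spike $m^laa^\top$ and variance $s^l$. A partial transpose keeps this spike and makes the noise behave like a new random matrix. Adding such terms leads to two scalar recursions.

For even $L$, let $F_L(x)=x^2+\cdots+x^L$, and define
$$\begin{aligned}s_0&=Mc^2,& s_{t+1}&=s_0+(M-1)F_L(s_t),\\ m_0&=Mc\theta,& m_{t+1}&=m_0+(M-1)F_L(m_t).\end{aligned} \tag{5}$$
Because $Mc^2-2Mc+1=0$, we have the identity
$$Mc^2+(M-1)\frac{x^2}{1-x}-x=\frac{M(x-c)^2}{1-x},\qquad 0\le x<1. \tag{6}$$
It keeps the variance below $c$, while the signal escapes if $\theta>c$. Let $\tau=2+\sqrt\gamma$.

**Proposition 1.** *The function $F_L$ is convex on $\mathbb R$, and $s_t\le c$ for all $t$. There is a constant $C=C(K,\gamma)$ with the following property. If $0<\epsilon\le1/2$, $\theta\ge(1+\epsilon)c$, and*
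$$L\ge C\log(1/\epsilon),\qquad t\ge C\epsilon^{-1/2}, \tag{7}$$
*then $m_t\ge\tau+1$.*

**Algorithm 1 (PCA over all paired unfoldings).** The inputs are $W$, $\gamma$, an even degree $L$ and a number of rounds $t_*$.

1. Set $J_0=c\sum_{S\subseteq[K-1]}\Gamma_SW$.
2. For $t=0,\dots,t_*-1$, start from $P_0=I$, $P_1=J_t$, $Q_1=W$. For $1\le l<L$ compute
$$\begin{aligned}P_{l+1}&=J_tP_l-s_tP_{l-1}-\sqrt\gamma\,c^2Q_l,\\ Q_{l+1}&=WP_l-cP_{l-1}-\sqrt\gamma\,c\,Q_l.\end{aligned} \tag{8}$$
Let $R_t$ be the symmetric part of $P_2+\cdots+P_L$, and set
$$J_{t+1}=J_0+\sum_{S\ne\emptyset}\Gamma_SR_t .$$
3. Output the projection $H$ onto the eigenvectors of $J_{t_*}$ whose eigenvalues exceed $\tau$.

Each $J_t$ is a symmetric composite polynomial of depth at most $t+1$. The coefficients do not involve the unknown signal strengths.

### 2.2 Estimation of the basis vectors

We shall see that $H$ has rank $o(d)$ and retains a fixed fraction of each $a_j$. Within such a small subspace, a small part of the sample is enough for ordinary PCA.

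**Algorithm 2.** Split the sample into a main part and three small parts, each small part having size $\lfloor\eta n\rfloor$. Let $\widehat\Sigma_b$ be the sample covariance matrix of the $b$-th small part, and put $W_b=\sqrt{n/d}\,(\widehat\Sigma_b-I)$.

1. Obtain $H$ by applying Algorithm 1 to the main part, with its own sample size and aspect ratio.
2. Compute the top $r$ eigenvectors $\widehat u_1,\dots,\widehat u_r$ of $HW_1H$.
3. Let $\Pi_k$ project onto the top $r$ left singular vectors of $\big(\mathrm{mat}_k(W_2\widehat u_1),\dots,\mathrm{mat}_k(W_2\widehat u_r)\big)$. Put $\Pi=\otimes_k\Pi_k$.
4. Minimize $\|\Pi W_3\Pi-\sum_{j\le r}\widehat\theta_j\widehat a_j\widehat a_j^\top\|_{\rm F}$ over $\widehat\theta_j\ge0$ and $\widehat a_j=\mathrm{vec}(\otimes_k\widehat a_{jk})$, where $\widehat a_{jk}$ is a unit vector in the range of $\Pi_k$.

### 2.3 Algorithm complexity

Forming $W$ takes $O(nd^2)$ operations. Algorithm 1 then uses at most $2Lt_*$ products of $d\times d$ matrices and one eigendecomposition. By (7), $O(\epsilon^{-1/2}\log(1/\epsilon))$ products suffice. The size of the fit in Step 4 of Algorithm 2 depends only on $r$ and $K$.

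As $d=O(n)$, the total cost for fixed $\epsilon$ is $O(nd^2)$. This is the cost of CPCA when $T$ is formed. It exceeds the cost of running CPCA by a truncated SVD of the data.

## 3 Theoretical properties

### 3.1 Above the threshold

The first result makes no assumption on the basis vectors. The other components may be stronger or weaker than the one considered.

**Theorem 1.** *Assume (1) and (3). Fix $0<\epsilon\le1/2$, and run Algorithm 1 with fixed $L$ and $t=t_*$ satisfying (7). Then $\mathrm{rank}(H)=o_{\mathbb P}(d)$, and there is a constant $b>0$ such that*
$$\|Ha_j\|_2\ge b-o_{\mathbb P}(1)\qquad\text{whenever }\theta_j\ge(1+\epsilon)c .$$
*If $r=1$ and $\theta=\theta_1\ge(1+\epsilon)c$, then*
$$\|Ha_1\|_2^2\ge1-\frac{c+\sqrt\gamma\,c^2\theta}{(m_t-\tau)^2}-o_{\mathbb P}(1). \tag{9}$$

The fraction in (9) tends to zero as $t$ increases.

**Theorem 2.** *Assume (1) and (3). Suppose $A_k^\top A_k\succeq\kappa I_r$ for all $k$ and some fixed $\kappa>0$, and $\min_j\theta_j\ge(1+2\epsilon)c$ with $0<\epsilon\le1/2$. Run Algorithm 2 with $\eta=\epsilon/6$ and with fixed $L,t_*$ satisfying (7) for the main part. Then, after a permutation of the components,*
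$$\max_j|\widehat\theta_j-\theta_j|+\max_{j,k}\|\widehat a_{jk}\widehat a_{jk}^\top-a_{jk}a_{jk}^\top\|_{\rm S}=o_{\mathbb P}(1).$$

**Remark 1 (Refinement).** Ties among the $\theta_j$ are allowed, and $\kappa$ may be any positive constant. If in addition $\max_k\|A_k^\top A_k-I_r\|_{\rm S}$ stays below a constant less than 1, the output meets the initialization condition in Theorem 3 of Han and Zhang (2023). Their error bound for iterative concurrent orthogonalization is then available whenever $\min_j\theta_j>c$.

### 3.2 Sharpness of the threshold and of the iteration count

Let $r=1$, $a=a_1$ and $\theta=\theta_1$. For a symmetric matrix $Y$ with ordered eigenvalues $y_i$ and orthonormal eigenvectors $u_i$, define
$$\widehat\mu=\frac1d\sum_i\delta_{y_i},\qquad \widehat\nu=\sum_i(u_i^\top a)^2\delta_{y_i}.$$
Theorem 1 gives a half-line with vanishing $\widehat\mu$-mass and $\widehat\nu$-mass close to 1. The next theorem rules this out below the threshold.

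**Theorem 3.** *Assume (1) and (3) with $r=1$. Let $Y$ be a symmetric composite polynomial of depth at most $t$. Suppose that either*

* *(a) $\theta\le c$, or*
* *(b) $\theta=(1+\epsilon)c$ with $\epsilon>0$ and $t+1\le 1/(5\sqrt\epsilon)$.*

*Then $\widehat\mu$ and $\widehat\nu$ converge weakly in probability to compactly supported measures $\mu$ and $\nu$, and*
$$\nu(B)\le\sqrt{2\mu(B)}\qquad\text{for every Borel set }B. \tag{10}$$
*If moreover $\gamma\le1$ and $Y$ is not identically a multiple of $I$, then for every sequence $q=o(d)$,*
$$\max_{i}\sum_{i\le i'<i+q}(u_{i'}^\top a)^2=o_{\mathbb P}(1). \tag{11}$$
*In particular, every eigenvector of $Y$ is asymptotically orthogonal to $a$.*

**Remark 2.** The degree of $Y$ is arbitrary in both cases. For every $\gamma$, (10) implies that eigenvalues separated from the limiting bulk carry a vanishing part of $a$. The condition $\gamma\le1$ in (11) excludes atoms of $\mu$. When $\gamma>1$, the matrix $W$ itself has an eigenspace of dimension $d-n$.

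### 3.3 Comparison with existing theoretical results

Table 1 lists sample size requirements in model (1). The CPCA error bound contains a term of order at least $1/\theta_1$, so it does not give consistency in regime (3).

| Method | Components | Required $n\lambda^2/d$ |
|---|---|---|
| CPCA (Han and Zhang, 2023, Theorem 2) | eigengaps, small coherence | $\to\infty$ |
| PCA, unfolding, partial tracing | $r=1$ | $>1$ |
| Algorithm 2, $K=2$ | fixed $r$, $A_k^\top A_k\succeq\kappa I$ | $>0.0858$ |
| Algorithm 2, $K=3$ | same | $>0.0180$ |
| Algorithm 2, general $K$ | same | $>c^2\sim4^{-K}$ |

*Table 1. Sample size requirements. The two decimal values are rounded upward.*

## 4 Final remark

Composing spectral operations across the paired unfoldings moves the threshold from 1 to exactly $1-\sqrt{1-2^{1-K}}$. Our results are asymptotic, assume fixed rank and $d=O(n)$, and have not been tested numerically.

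Theorem 3 concerns PCA of composite polynomials. It is not a lower bound for all efficient algorithms, as Remark 3 below makes explicit. In particular, it does not cover partial traces, or the further processing of an eigenvector whose overlap vanishes slowly.

## 5 Analysis of composite polynomials: diagram expansions

### 5.1 Diagrams and chains

Put $d_0=n$, and stack the data into an array $X=X_0+Z\in\mathbb R^{d_0\times\cdots\times d_K}$. Here $Z$ is standard Gaussian and
$$X_0=\sum_j\lambda_j^{1/2}f_j\otimes a_{j1}\otimes\cdots\otimes a_{jK},\qquad f_j=(f_{ij})_{i\le n}.$$

A *diagram* $G$ has a vertex set $V$ of even size $2|G|$ and two additional terminals, *in* and *out*. Its edges of colour 0 form a perfect matching of $V$. For each $k\in[K]$, its edges of colour $k$ form a perfect matching of $V\cup\{\text{in},\text{out}\}$. Diagrams that differ by a renaming of $V$ are identified.

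A labelling $\iota$ gives each edge of colour $k$ a value in $[d_k]$. It thereby assigns an index $\iota(v)$ of $X$ to each vertex, and an index in $\prod_{k\ge1}[d_k]$ to each terminal. Define the $d\times d$ matrix
$$G(X)_{\alpha\beta}=(nd)^{-|V|/4}\sum_{\iota:\ \iota(\text{in})=\alpha,\ \iota(\text{out})=\beta}\ \prod_{v\in V}X_{\iota(v)} .$$
Let $[G]$ be the same sum with each monomial replaced by its Wick version ${:}\prod_vX_{\iota(v)}{:}$. This replaces each power $x^m$ of an entry by the monic Hermite polynomial $\mathrm{He}_m(x)$.

We use three standard facts about Wick products (Janson, 1997, Chapter 3):
$${:}\prod_{V}X_{\iota(v)}{:}\ \ {:}\prod_{V'}X_{\iota(v)}{:}\ =\sum_\pi\prod_{\{v,v'\}\in\pi}1\{\iota(v)=\iota(v')\}\ \ {:}\prod_{v\text{ unpaired}}X_{\iota(v)}{:}\,, \tag{12}$$
$${:}\prod_VX_{\iota(v)}{:}\ =\sum_{U\subseteq V}\ \prod_{V\setminus U}(X_0)_{\iota(v)}\ \ {:}\prod_UZ_{\iota(v)}{:}\,, \tag{13}$$
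$$\mathbb E\langle B,{:}Z^{\otimes u}{:}\rangle^2\le u!\,\|B\|_{\rm F}^2. \tag{14}$$
In (12), $\pi$ runs over the partial matchings between $V$ and $V'$. Both (12) and (13) are polynomial identities.

The diagram $\Gamma_SG$ exchanges the terminals in the colours of $S$, and $G^\top$ exchanges them in all colours. These operations act on $[G]$ and $G(X)$ as the matrix operations with the same names. The product $GG'$ merges, in each colour $k\geq1$, the edge at *out* of $G$ with the edge at *in* of $G'$. Thus $(GG')(X)=G(X)G'(X)$. All this notation extends linearly to finite combinations of diagrams.

The diagram without vertices is denoted by $\mathbf 1$. Let $w$ have two vertices, one joined to *in* in all colours $k\ge1$ and the other joined to *out*. Then $[\mathbf 1]=I$ and $[w]=W$.

A diagram is a *chain* if, for every $k\in[K]$, its edges of colours 0 and $k$ form a single path from *in* to *out*. This path orders $V$, and we call the result *order $k$*. The map $\Gamma_S$ reverses the orders $k\in S$.

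A chain is *reducible* if it is a product of two nonempty chains. A nonempty chain that is not reducible is *prime*. Factorizations $G=G_1G_2$ correspond to the even integers $i$ for which the first $i$ vertices form the same set in all $K$ orders. Cutting at all such $i$ shows that every chain is a unique product of primes.

### 5.2 Technical lemmas

Let $\mathcal B$ consist of the sequences of matrices $\sum_Gb_G[G]$, where the sum is over a fixed finite set of diagrams and the coefficients are deterministic and bounded. Write $Y\approx Y'$ if $Y-Y'$ has such a representation with coefficients tending to zero.

**Lemma 1.** *The class $\mathcal B$ is closed under products, transposition and the maps $\Gamma_S$, and these operations respect $\approx$. For chains $G$ and $G'$,*
$$[G][G']\approx\sum_{\substack{G=G_1D\\ G'=D^\top G_2}}[G_1G_2]+\sqrt\gamma\sum_{\substack{G=G_1wD\\ G'=D^\top wG_2}}[G_1wG_2], \tag{15}$$
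*where $G_1,G_2,D$ are possibly empty chains.*

*Proof.* Let $G,G'$ be arbitrary diagrams with vertex sets $V,V'$, and apply (12). Fix a partial matching $\pi$ with $u$ pairs. The colour-$k$ edges of $GG'$, together with $\pi$, form alternating paths and some number $\ell_k$ of alternating cycles. The label is constant along each of these. The paths become the edges of a diagram $G_\pi$ on the unpaired vertices, and each cycle contributes a factor $d_k$. Hence
$$[G][G']=\sum_\pi b_\pi[G_\pi],\qquad b_\pi=\prod_{k=0}^Kd_k^{\ell_k-u/2}.$$

A cycle crosses between $V$ and $V'$ an even number of times. Every pair of $\pi$ crosses, no edge of colour 0 crosses, and at most one edge of each other colour crosses. A cycle therefore uses an even number of pairs of $\pi$ unless it contains that crossing edge. It follows that
$$\ell_0\le\lfloor u/2\rfloor,\qquad \ell_k\le\lceil u/2\rceil\quad(k\ge1). \tag{16}$$
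If all these are equalities, then $b_\pi=1$ for even $u$ and $b_\pi=\sqrt{d/n}$ for odd $u$. Otherwise $b_\pi\to0$. All coefficients are thus bounded, which proves the first assertion for products. It is immediate for the other operations.

Now let $G,G'$ be chains. The case $u=0$ gives $[GG']$. Suppose $u\ge1$ and equality holds throughout (16), and fix $k\ge1$.

There are $u$ cycles of colours 0 and $k$ together. They use distinct edges of the $k$-th path of $GG'$, and all but at most one use at least two such edges. So they use at least $2u-1$ edges. On the other hand, the $2u$ paired vertices span at most $2u-1$ edges of a path. Consequently the paired vertices are consecutive, and every edge between them lies on a cycle. The crossing edge is the only coloured edge of its cycle, and every other cycle has two coloured edges.

Number the paired vertices $-u,\dots,-1,1,\dots,u$ along the path. The cycle through the crossing edge pairs $-1$ with $1$. If $-i$ is paired with $i$ and $i<u$, the cycle through $\{-i-1,-i\}$ continues along $\{i,i+1\}$ and must then close. So $-i-1$ is paired with $i+1$. Thus, in every order, $\pi$ pairs the last $u$ vertices of $G$ with the first $u$ of $G'$ by reflection. Conversely, such a pairing attains equality in (16).

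For even $u$, this says that $G=G_1D$ and $G'=D^\top G_2$, and then $G_\pi=G_1G_2$.

For odd $u$, the first paired vertex of $G$ is the only paired vertex of $G$ whose colour-0 neighbour is unpaired. It is therefore the same vertex in every order, and it forms a factor $w$ with that neighbour. The same argument applies to the last paired vertex of $G'$. Hence $G=G_1wD$, $G'=D^\top wG_2$ and $G_\pi=G_1wG_2$. ∎

**Lemma 2.** *Let $z$ be a deterministic unit product vector. For every diagram $G$, the quantities $z^\top[G]z$ and $d^{-1}\mathrm{tr}[G]$ are $O_{\mathbb P}(1)$, and $|z^\top G(X_0)z|$ is at most a constant with probability tending to one. For every nonempty chain $G$,*
$$z^\top[G]z=z^\top G(X_0)z+o_{\mathbb P}(1),\qquad d^{-1}\mathrm{tr}[G]=o_{\mathbb P}(1).$$

*Proof.* Condition on the factors, on the event $\max_j\|f_j\|_2^2\le2n$, whose probability tends to one. Then $(nd)^{-1/4}X_0$ is a sum of $r$ rank-one tensors of bounded norm. Expand $z^\top[G]z$ by (13), and expand each copy of $X_0$ into these $r$ terms. The terms with $U=\emptyset$ are bounded, and their sum is $z^\top G(X_0)z$.

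A term with $|U|=u\ge1$ is a bounded scalar times $(nd)^{-u/4}\langle B,{:}Z^{\otimes u}{:}\rangle$. The tensor $B$ is a product of an identity matrix for each edge inside $U$ and a unit vector for each edge with exactly one end in $U$. Let $e_k$ count the colour-$k$ edges inside $U$. By (14), the second moment of the term is at most a constant times
$$\prod_{k=0}^Kd_k^{e_k-u/2}.$$
This is at most 1, since $e_k\le u/2$. For a chain we also have $e_0+e_1\le u-1$, so it tends to zero.

These bounds are uniform in $z$. Averaging over the standard basis, which consists of product vectors, gives the same bounds for the normalized trace. Finally, for a nonempty chain, $G(X_0)$ is a sum of boundedly many rank-one matrices of bounded norm. Hence $d^{-1}\mathrm{tr}\,G(X_0)\to0$. ∎

In particular, $Y\approx Y'$ implies that $z^\top(Y-Y')z$ and $d^{-1}\mathrm{tr}(Y-Y')$ are $o_{\mathbb P}(1)$.

Let $\mathcal H$ be the complex Hilbert space with the chains as an orthonormal basis. By unique factorization, it is the full Fock space over the primes, with vacuum $\mathbf 1$. For a combination $h$ of primes, the creation operator $\psi_h:G\mapsto hG$ has norm $\|h\|$. For a prime $p$, define
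$$x_p=\psi_p+\psi_{p^\top}^*+\sqrt\gamma\,1\{p=w\}\,\psi_w\psi_w^* .$$
Then $x_p^*=x_{p^\top}$. For every finite real combination $\xi$ of chains, (15) gives
$$[p][\xi]\approx[x_p\xi]. \tag{17}$$

**Lemma 3.** *Let $\Phi$ be a real noncommutative polynomial. Suppose $Y\approx\Phi([p_1],\dots,[p_i])$ is symmetric and $y=\Phi(x_{p_1},\dots,x_{p_i})$ is self-adjoint. Then $\varphi(Y)\approx[\varphi(y)\mathbf 1]$ for every real polynomial $\varphi$. The empirical spectral distribution of $Y$ converges weakly in probability to the spectral measure of $y$ at $\mathbf 1$.*

*Proof.* Iterating (17) gives the first claim. Lemma 2 then gives $d^{-1}\mathrm{tr}\,Y^m\to\langle\mathbf 1,y^m\mathbf 1\rangle$ in probability for each $m$. Since $y$ is bounded, the method of moments applies. ∎

The last lemma explains why a change of unfolding produces new noise variables.

**Lemma 4.** *Consider the chains $\Gamma_Sw$ with $S\subseteq[K-1]$, and the chains $\Gamma_SG$ with $G$ reducible and $\emptyset\ne S\subseteq[K-1]$. All of them are prime, and they are pairwise distinct.*

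*Proof.* Each $\Gamma_Sw$ has two vertices and so is prime. It determines $S$ as the set of orders that disagree with order $K$.

Let $G$ be reducible, and let $v,v'$ be its first and last vertices in order $K$. They lie in different factors, so $v$ precedes $v'$ in every order. In $\Gamma_SG$, order $K$ is unchanged, but $v'$ precedes $v$ in each order $k\in S$. Thus $\Gamma_SG$ is not reducible.

If $\Gamma_SG=\Gamma_{S'}G'$ with both $G$ and $G'$ reducible, then $\Gamma_{S\triangle S'}G=G'$ is reducible. This forces $S=S'$ and $G=G'$. ∎

## 6 Proofs of the main results

**Proof of Proposition 1.** For even $L$, convexity follows from
$$1+x+F_L(x)=(L+1)\int_0^1(1-s+sx)^L\,ds.$$
Since $1/c=M+\sqrt{M(M-1)}$, we have $Mc\le1$ and $s_0\le c$. If $s_t\le c$, then (6) gives $s_{t+1}\le Mc^2+(M-1)c^2/(1-c)=c$.

Put $\Delta=Mc^2\epsilon$, so that $m_0\ge Mc^2+\Delta$. Take $C$ large enough that $L\ge4$ and $2M(2/3)^L\le\Delta/2$. For $0\le x\le2/3$ we have $x^2/(1-x)-F_L(x)\le2(2/3)^L$. Hence, by (6),
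$$m_{t+1}-m_t\ge\Delta/2+(m_t-c)^2\qquad\text{when }m_t\le2/3 .$$
Cover $[0,2/3]$ by $O(\Delta^{-1/2})$ intervals of length $\sqrt\Delta$, at distances $i\sqrt\Delta$ from $c$, $i=0,1,\dots$. While $m_t\le2/3$, the sequence visits such an interval at most $1+\Delta^{-1/2}/(i^2+1/2)$ times. It therefore exceeds $2/3$ after $O(\Delta^{-1/2})$ steps.

For $x>2/3$ we have $F_L(x)\ge x^2+x^3\ge x$. Each later step thus adds at least $Mc^2$. ∎

**Proof of Theorem 1.** We treat the noise first and then the signal.

*Step 1 (The iterates as sums of primes).* Define
$$h_0=c\sum_S\Gamma_Sw,\qquad h_{t+1}=h_0+\sum_{S\ne\emptyset}\Gamma_SF_L(h_t), \tag{18}$$
where powers are products of diagrams. We claim that $h_t$ is a combination of primes and that
$$h_t^\top=h_t,\qquad\langle w,h_t\rangle=c,\qquad\|h_t\|^2=s_t,\qquad J_t\approx[h_t].$$
This holds for $t=0$. Assume it for $t$, and write $h=h_t$.

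By unique factorization, the vectors $h^l$ are mutually orthogonal and $\|h^l\|^2=s_t^l$. For $l\ge2$ they involve only reducible chains. Lemma 4 now shows that $h_{t+1}$ is a combination of primes, that its coefficient of $w$ is $c$, and that its squared norm is $Mc^2+(M-1)F_L(s_t)=s_{t+1}$. Its symmetry is clear from (18).

For $l\ge1$, (17) gives
$$\begin{aligned}[h][h^l]&\approx[h^{l+1}]+s_t[h^{l-1}]+\sqrt\gamma\,c^2[wh^{l-1}],\\ [w][h^l]&\approx[wh^l]+c[h^{l-1}]+\sqrt\gamma\,c\,[wh^{l-1}].\end{aligned} \tag{19}$$
Comparing with (8), we obtain $P_l\approx[h^l]$ and $Q_l\approx[wh^{l-1}]$ by induction on $l$. Therefore $J_{t+1}\approx[h_{t+1}]$.

*Step 2 (The bulk).* By Lemma 3, the limiting spectral distribution of $J_t$ is that of $\psi_{h_t}+\psi_{h_t}^*+\sqrt\gamma\,c\,\psi_w\psi_w^*$. The norm of this operator is at most $2\sqrt c+c\sqrt\gamma<\tau$. Hence $\mathrm{rank}(H)=o_{\mathbb P}(d)$.

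*Step 3 (The signal).* Fix $j$ with $\theta_j\ge(1+\epsilon)c$, and take $\theta=\theta_j$ in (5). Let $N_t=h_t(X_0)$, a symmetric matrix, and put $\widetilde m_t=a_j^\top N_ta_j$.

The law of large numbers gives $\|w(X_0)-\Theta\|_{\rm S}=o_{\mathbb P}(1)$. Also $w(X_0)\succeq0$ and $a_j^\top\Theta a_j\ge\theta_j$. By (4), $\widetilde m_0$ is nonnegative and at least $m_0-o_{\mathbb P}(1)$.

Evaluation at $X_0$ is multiplicative. So (4), (18) and Jensen's inequality give
$$\widetilde m_{t+1}=\widetilde m_0+(M-1)\,a_j^\top F_L(N_t)a_j\ \ge\ \widetilde m_0+(M-1)F_L(\widetilde m_t).$$
Since $F_L$ is continuous and increasing on $[0,\infty)$, we get $\widetilde m_t\ge m_t-o_{\mathbb P}(1)$ for each fixed $t$. Lemma 2 and (19) with $l=1$ yield
$$\begin{aligned}a_j^\top J_ta_j&=\widetilde m_t+o_{\mathbb P}(1),\\ \|J_ta_j\|_2^2&=a_j^\top N_t^2a_j+s_t+\sqrt\gamma\,c^2a_j^\top\Theta a_j+o_{\mathbb P}(1).\end{aligned} \tag{20}$$
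By Lemma 2, the second quantity is at most a constant with probability tending to one. For $t=t_*$, Proposition 1 gives
$$1-o_{\mathbb P}(1)\le a_j^\top(J_t-\tau I)a_j\le a_j^\top HJ_ta_j\le\|Ha_j\|_2\,\|J_ta_j\|_2 .$$
This proves the lower bound on $\|Ha_j\|_2$.

If $r=1$, then $N_t=(m_t+o_{\mathbb P}(1))a_1a_1^\top$. By (20), the spectral measure of $J_t$ at $a_1$ has limiting mean $m_t$ and limiting variance $s_t+\sqrt\gamma\,c^2\theta$. Chebyshev's inequality gives (9). ∎

**Proof of Theorem 2.** We have $\sqrt{1-3\eta}\,(1+2\epsilon)\ge1+\epsilon$, so Theorem 1 applies to every component in the main part of the sample.

*Step 1 (Two noise bounds).* The covariance matrix $\Sigma=I+\sum_j\lambda_ja_ja_j^\top$ has bounded norm by (3). Write $W_b=\Theta+\Xi_b$, so that $\|\mathbb E\Xi_b\|_{\rm S}\to0$.

Let $P$ be a projection of rank $q$ that is independent of $W_b$. Conditionally on $P$, the Gaussian covariance bound (Vershynin, 2018, Theorem 4.7.1) gives
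$$\mathbb E\|P(\widehat\Sigma_b-\Sigma)P\|_{\rm S}=O(\sqrt{q/n}+q/n).$$
Since $d=O(n)$, it follows that
$$\|P\Xi_bP\|_{\rm S}=o_{\mathbb P}(1)\qquad\text{if }q=o_{\mathbb P}(d). \tag{21}$$

Next let $u$ be a unit vector independent of $W_b$, and condition on it. Regress each observation on its inner product with $u$. This writes $(\widehat\Sigma_b-\Sigma)u=\beta_1\Sigma u+\beta_2\zeta$, where the scalars $\beta_1,\beta_2$ are $O_{\mathbb P}(n^{-1/2})$ and $\zeta$ is centred Gaussian with covariance at most $\Sigma$. Gaussian comparison gives $\mathbb E\|\mathrm{mat}_k(\zeta)\|_{\rm S}=O(\sqrt{d_k}+\sqrt{d/d_k})=o(\sqrt d)$. Thus
$$\|\mathrm{mat}_k(\Xi_bu)\|_{\rm S}=o_{\mathbb P}(1). \tag{22}$$

*Step 2 (The eigenvectors).* Let $\widehat P=\sum_i\widehat u_i\widehat u_i^\top$. By (21), $HW_1H$ is within $o_{\mathbb P}(1)$ of $H\Theta H$, which is positive semidefinite of rank at most $r$. Weyl's inequality gives $\|(I-\widehat P)H\Theta H(I-\widehat P)\|_{\rm S}=o_{\mathbb P}(1)$. Hence $\|(I-\widehat P)Ha_j\|_2=o_{\mathbb P}(1)$ for every $j$, and
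$$\|\widehat Pa_j\|_2\ge a_j^\top\widehat PHa_j=\|Ha_j\|_2^2-o_{\mathbb P}(1).$$
By Theorem 1, these norms are bounded away from zero with probability tending to one.

*Step 3 (The mode spaces).* Let $A_{-k}$ have columns $\mathrm{vec}(\otimes_{l\ne k}a_{jl})$. The Schur product theorem gives $A_{-k}^\top A_{-k}\succeq\kappa I$. With $D_i=\mathrm{diag}(\theta_ja_j^\top\widehat u_i)_{j\le r}$, we have $\mathrm{mat}_k(\Theta\widehat u_i)=A_kD_iA_{-k}^\top$.

By (22), the matrix in Step 3 of Algorithm 2, multiplied by its transpose, equals $A_kB_kA_k^\top+o_{\mathbb P}(1)$ in spectral norm, where
$$B_k=\sum_iD_iA_{-k}^\top A_{-k}D_i\succeq\kappa\,\mathrm{diag}\big(\theta_j^2\|\widehat Pa_j\|_2^2\big)_{j\le r}.$$
The $r$-th eigenvalue of $A_kB_kA_k^\top$ is therefore bounded away from zero with probability tending to one. The Davis–Kahan theorem gives $\|\Pi_ka_{jk}-a_{jk}\|_2=o_{\mathbb P}(1)$.

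*Step 4 (The fit).* The projection $\Pi$ has rank $r^K$. Step 3 and (21) show that both $\Pi W_3\Pi$ and $\Pi\Theta\Pi$ are within $o_{\mathbb P}(1)$ of $\Theta$ in Frobenius norm. Since $\Pi\Theta\Pi$ is feasible for the fit,
$$\Big\|\sum_j\widehat\theta_j\widehat a_j\widehat a_j^\top-\Theta\Big\|_{\rm F}=o_{\mathbb P}(1). \tag{23}$$

Suppose the left side of (23) is exactly zero. Since $\Theta$ has rank $r$, the $\widehat a_i$ form a basis of its range. If $\widehat a_i=\sum_j\beta_ja_j$, then $\mathrm{mat}_1(\widehat a_i)=A_1\mathrm{diag}(\beta)A_{-1}^\top$ has rank one, so exactly one $\beta_j$ is nonzero. This is the argument of Han and Zhang (2023, Proposition 7). The two decompositions thus agree up to order and signs.

In general, the true and fitted vectors of each mode lie in a space of dimension at most $2r$, which we embed isometrically in $\mathbb R^{2r}$. The sum $\sum_j\widehat\theta_j^2$ is at most the squared Frobenius norm of the fitted matrix. The parameters therefore range over a fixed compact set, on which $A_k^\top A_k\succeq\kappa I$. Exact uniqueness and compactness turn (23) into the conclusion. ∎

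**Proof of Theorem 3.** The proof bounds the total weight of the chains available at depth $t$.

*Step 1 (The available chains).* Let $\mathcal P_0=\{\Gamma_Sw:S\subseteq[K-1]\}$ and
$$\mathcal P_{i+1}=\mathcal P_0\cup\{\Gamma_S(p_1\cdots p_l):S\ne\emptyset,\ l\ge2,\ p_1,\dots,p_l\in\mathcal P_i\}.$$
These are increasing families of primes, each closed under transposition. Let $\mathcal C_i$ be the set of finite products of members of $\mathcal P_i$, including $\mathbf 1$.

We have $\Gamma_S\mathcal C_i\subseteq\mathcal C_{i+1}$. For products of at least two primes this is the definition, and for a single prime it follows from $\Gamma_S\Gamma_{S'}=\Gamma_{S\triangle S'}$. Moreover, if $G,G'\in\mathcal C_i$, then all chains in (15) lie in $\mathcal C_i$.

Expand $Y$ into monomials, that is, expressions without linear combinations. Each monomial is obtained by placing a copy of $W$ on every colour-0 edge of some $G\in\mathcal C_t$ and contracting the other edges. It depends only on $G$, so we collect the monomials with the same chain. By Lemma 1 and induction on the expression, the monomial is $\approx[G]$ plus a combination of terms $[G']$ with $G'\in\mathcal C_t$ and $|G'|<|G|$.

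Thus $Y\approx[\xi]$ for a finite real combination $\xi=\sum_G\xi_GG$ of members of $\mathcal C_t$. Unless $Y$ is a multiple of $I$, a largest chain in the expansion of $Y$ gives $\xi_G\ne0$ for some $G\ne\mathbf 1$.

By (17) and induction on the number of prime factors, $[\xi]\approx\Phi(([p])_p)$ for a real polynomial $\Phi$ in finitely many $p\in\mathcal P_t$. Since $Y=Y^\top$, we may symmetrize $\Phi$. Then $y=\Phi((x_p)_p)$ is self-adjoint. Lemma 3 gives $\widehat\mu\to\mu$, the spectral measure of $y$ at $\mathbf 1$.

*Step 2 (Counting).* Let $g_i=\sum_{p\in\mathcal P_i}\theta^{2|p|}$. By Lemma 4 and unique factorization, as long as $g_i<1$,
$$g_0=M\theta^2,\qquad g_{i+1}=M\theta^2+(M-1)\frac{g_i^2}{1-g_i}.$$
In case (a), identity (6) and induction give $g_t\le c<1/2$.

In case (b), we have $\epsilon\le1/25$. Put $\Delta=M(\theta^2-c^2)$ and $\delta_i=2(i+1)\Delta$. Since $Mc\le1$, we have $M\Delta\le3\epsilon$. For $i\le t$ it follows that
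$$2M\delta_i^2=8(i+1)^2M\Delta^2\le\Delta,\qquad c+\delta_i\le c+c\sqrt{3\epsilon/2}\le1/2 .$$
Now $g_0\le c+\delta_0$. If $g_i\le c+\delta_i$, then monotonicity and (6) give
$$g_{i+1}\le c+\delta_i+\Delta+2M\delta_i^2\le c+\delta_{i+1}.$$
So $g_t\le1/2$ in both cases. Consequently the vector $e=\sum_{G\in\mathcal C_t}\theta^{|G|}G$ belongs to $\mathcal H$, with $\|e\|^2=1/(1-g_t)\le2$.

*Step 3 (Proof of (10)).* For $r=1$, every chain satisfies
$$a^\top G(X_0)a=\big(\lambda_1\|f_1\|_2^2/\sqrt{nd}\big)^{|G|}\to\theta^{|G|}$$
in probability. For a real polynomial $\varphi$, the vector $\varphi(y)\mathbf 1$ is a finite combination of members of $\mathcal C_t$. Lemmas 2 and 3 and the Cauchy–Schwarz inequality give
$$\int\varphi\,d\widehat\nu\ \to\ \langle e,\varphi(y)\mathbf 1\rangle,\qquad|\langle e,\varphi(y)\mathbf 1\rangle|\le\sqrt2\,\|\varphi\|_{L^2(\mu)} .$$
The limiting $m$-th moment is at most $\sqrt2\|y\|^m$ in absolute value. Hence $\widehat\nu$ converges weakly in probability to a compactly supported measure $\nu$ with these moments.

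By the Riesz representation theorem, there is a function $\rho$ with $\|\rho\|_{L^2(\mu)}\le\sqrt2$ such that $\rho\mu$ has the same moments as $\nu$. Both measures have compact support, so $\nu=\rho\mu$. The Cauchy–Schwarz inequality now gives (10).

*Step 4 (Proof of (11)).* We use two published facts.

* Creation operators of mutually orthogonal vectors generate free $*$-algebras in the vacuum state, and $\psi_h+\psi_h^*$ is semicircular (Nica and Speicher, 2006, Lecture 7).
* Every atom of the distribution of a self-adjoint polynomial in free self-adjoint variables with non-atomic distributions has integer mass (Shlyakhtenko and Skoufranis, 2015). The distribution is thus either non-atomic or a point mass.

Take $x_p$ for each $p=p^\top$, and the real and imaginary parts of $x_p$ for each pair $p\ne p^\top$. These self-adjoint variables are built from mutually orthogonal vectors, so they are free, and $y$ is a polynomial in them. All except $x_w$ are semicircular. By Lemma 3, $x_w$ has the limiting law of $W$. This is a semicircle law or an affine image of the Marchenko–Pastur law, and it has no atom when $\gamma\le1$.

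In (15), the coefficient of $[\mathbf 1]$ in $[G^\top][G']$ is $1\{G=G'\}$. The variance of $\mu$ is therefore $\sum_{G\ne\mathbf 1}\xi_G^2$, which is positive by Step 1. So $\mu$ has no atoms, and neither does $\nu$ by (10). The distribution functions of $\widehat\mu$ and $\widehat\nu$ then converge uniformly in probability.

Let $B$ be the closed interval spanned by $q$ consecutive eigenvalues. Its interior has $\widehat\mu$-mass at most $q/d$. Uniformly over these intervals, we obtain first $\mu(B)=o_{\mathbb P}(1)$, then $\nu(B)=o_{\mathbb P}(1)$ by (10), and finally $\widehat\nu(B)=o_{\mathbb P}(1)$. This proves (11). ∎

**Remark 3 (Larger classes).** There are $(2^mm!)^{K-1}$ chains with $|G|=m$. By Lemma 4, the number $N$ of primes among them is at least half of this total. Let $h$ be the sum of these primes, with $m\ge2$ and $r=1$. Lemmas 2 and 3 show that $[h]$ has limiting bulk edge $2\sqrt N$, while $a^\top[h]a\to N\theta^m$. For any $\theta>0$, the latter is larger once $m$ is large enough. This is the phenomenon found by Li (2025) and by Kothari and Xu (2025). Composite polynomials have a positive threshold because they produce only exponentially many chains of each size.
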